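# Exact minimax power of alignment and matching tests for high-dimensional tensor signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Yao use the Frobenius norm of a tensor contraction to test whether an orthogonally decomposable signal is aligned with given directions. We determine the best worst-case power of any test for this problem. We assume Gaussian noise, proportional dimensions with sum $N$, and a rank bound $R_N\to\infty$ with $R_N=o(N)$. Alternatives have alignment energy at least $\delta$, and $\beta_c$ denotes the critical signal-to-noise ratio of the rank-one model. At order three, the limiting minimax power is an explicit Gaussian curve for $\delta<3\beta_c^2$ and equals one for $\delta>3\beta_c^2$. For cubic tensors, the contraction test attains this curve throughout $\delta<3\beta_c^2$. At order $d\ge4$, the minimax power jumps from the significance level to one at $\delta=d\beta_c^2$. We also find the limiting minimax power for matching a signal of squared norm at most $R_N$ to a noisy rank-one reference of known strength.

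## 1 Introduction

Low-rank tensors observed in noise are a standard model for multiway data. Many questions about such data concern the directions of the signal, and not merely its presence. Let $d\ge3$ and $N=n_1+\cdots+n_d$. We observe

$$T=S+\frac1{\sqrt N}X,\qquad S=\sum_{r=1}^R\beta_ru_r,\qquad u_r=x^{(r,1)}\otimes\cdots\otimes x^{(r,d)}. \tag{1.1}$$

Here the $\beta_r>0$ are signal-to-noise ratios (SNRs), the vectors $x^{(1,l)},\dots,x^{(R,l)}\in\mathbb R^{n_l}$ are orthonormal for each $l$, and $X$ is noise. For unit vectors $a=(a^{(1)},\dots,a^{(d)})$, define the *alignment energies*

$$e_l(S,a)=\sum_r\beta_r^2\langle x^{(r,l)},a^{(l)}\rangle^2,\qquad \mathcal E(S,a)=\sum_{l=1}^de_l(S,a).$$

Liu, Wang and Yao [13] introduced the problem of testing

$$H_0:\mathcal E(S,a)=0\qquad\text{against}\qquad H_1:\mathcal E(S,a)>0.$$

In their *alignment test* the directions $a$ are given. In their *matching test* they are seen only through a second noisy tensor. For $d=3$, their statistic is the sum of squares of the contractions of $T$ along $a$. They prove that it is asymptotically normal with drift $2\mathcal E$.

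This statistic uses only $O(N^2)$ of the roughly $N^3$ coordinates of $T$, and it ignores their low-rank structure. One might therefore expect that much better tests exist. We compute exactly how much can be gained in the worst case. For cubic tensors the answer is nothing, until the power at level $0.05$ is already about $0.9999$.

The closest earlier work concerns the detection of a signal against pure noise. For matrices with finitely many weak spikes, optimal tests use finer spectral statistics than the Frobenius norm [5, 11, 15]. Quadratic statistics are optimal against dense alternatives, both in sequence models [9] and in covariance testing [8]. For symmetric tensors, the detection threshold was bounded in [16] and identified in [4, 10], where [4] allows several independent spikes. For asymmetric tensors, the mutual information was computed in [2, 3].

These results do not settle the present problem, for two reasons. First, an aligned component is also visible outside the contraction. Spreading a fixed alignment energy over many components does not make them weak, because $e_l\le\max_r\beta_r^2$. Second, $H_0$ contains arbitrarily strong signals, which may mask an aligned one. We know of no earlier lower bound for either test.

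Under Gaussian noise, proportional dimensions and a rank bound $1\ll R_N\ll N$, our contributions are the following.

1. For $d=3$, we find the limiting minimax power of the alignment problem at every separation except one critical value. We identify the range in which the test of [13] is optimal among all tests, whatever their running time.
2. For $d\ge4$, we show that the limiting minimax power is trivial below an explicit threshold and equals one above it.
3. We obtain the corresponding limits for matching, with a rank-one reference of known, noncritical strength and a target with $\|S\|^2\le R_N$.

Section 2 defines the critical SNR and states two estimation results. Section 3 treats $d=3$, and Section 4 treats $d\ge4$. All proofs are in the Supplementary Materials that follow.

We use the following notation.

- $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|A\|_{\rm inj}$ is the maximum of $\langle A,u\rangle$ over rank-one tensors $u$ of unit norm.
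- $A\times_lv$ is the contraction of mode $l$ with $v$. Thus $e_l(S,a)=\|S\times_la^{(l)}\|^2$.
- $\mathcal S_R$ is the set of signals (1.1) with at most $R$ components, including $S=0$. The SNRs are unrestricted.
- $P_V$ is the orthogonal projection onto $V$.
- The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $\Phi(z_\alpha)=1-\alpha$.

Tests and estimators may be randomized.

## 2 The critical signal-to-noise ratio

**Assumption 2.1 (Gaussian noise).** All noise entries are independent $\mathcal N(0,1)$ variables.

**Assumption 2.2 (Proportional dimensions).** As $N\to\infty$, $n_l/N\to\mathfrak c_l\in(0,1)$ for each $l$.

**Assumption 2.3 (Low but unknown rank).** The rank bound satisfies $R_N\to\infty$ and $R_N/N\to0$.

Our impossibility results apply a fortiori to any class of noise laws that contains the Gaussian, such as the class used in [13].

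For $q\in[0,1)^d$, put $J(q)=-\sum_l\mathfrak c_l\{q_l+\log(1-q_l)\}$ and

$$f(\beta)=\frac12\max_{q\in[0,1)^d}\{\beta^2q_1\cdots q_d-J(q)\},\qquad \beta_c^2=\inf_{q\in(0,1)^d}\frac{J(q)}{q_1\cdots q_d}. \tag{2.1}$$

Since $J(q)\ge\sum_l\mathfrak c_lq_l^2/2$, we have $\beta_c>0$. Moreover, $f(\beta)>0$ if and only if $\beta>\beta_c$.

The first result describes what can be learned from a reference tensor

$$T^{(0)}=\beta_0\,a^{(1)}\otimes\cdots\otimes a^{(d)}+N^{-1/2}X^{(0)}. \tag{2.2}$$

It follows from [3] by perturbation arguments of a known type.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, let $\beta_0>\beta_c$. Then the maximum defining $f(\beta_0)$ is attained at a unique point $q^*\in(0,1)^d$, and the following hold.*

1. *If the $a^{(l)}$ are independent and uniform, and $a'$ is a posterior draw given $T^{(0)}$, then $|\langle a^{(l)},a'^{(l)}\rangle|\to q_l^*$ in probability.*
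2. *There are rotation-equivariant unit-vector estimators $\hat a^{(l)}(T^{(0)})$ with $\langle\hat a^{(l)},a^{(l)}\rangle^2\to q_l^*$ in probability, uniformly in $a$.*

The second result shows that a component above $\beta_c$ cannot be hidden by the other components, whatever their strengths.

**Theorem 2.1 (Uniform recovery).** *Under Assumptions 2.1–2.3, fix $b>\beta_c$ and two distinct modes $l,i$. Write $w_r=\bigotimes_{j\ne l,i}x^{(r,j)}$. There are a constant $c>0$ and a subspace estimator $V=V(T)$, whose dimension has a deterministic bound $o(N)$, such that*

$$\sup_{S\in\mathcal S_{R_N}}\ \max_{r:\beta_r\ge b}\ \mathbb P_S\big(\|P_Vw_r\|^2<c\big)\longrightarrow0 .$$

The proofs are in §A and §D. We make no claim that these estimators can be computed efficiently.

## 3 Minimax power when $d=3$

Put $v_l=\prod_{j\ne l}\mathfrak c_j$. For $q\in(0,1]^3$ and $0<\delta<3\beta_c^2$, define

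$$\sigma_q(\delta)^2=\min\Big\{\sum_{l=1}^3\frac{q_l^2e_l^2}{2v_l}\ :\ e\in[0,\beta_c^2]^3,\ e_1+e_2+e_3\ge\delta\Big\}. \tag{3.1}$$

We write $\sigma_{\mathbf 1}$ when $q=(1,1,1)$.

### 3.1 Testing for signal alignment

The minimax power at separation $\delta>0$ is

$$\Pi_N(\delta;R)=\sup_\phi\ \inf\{\mathbb E_S\phi: S\in\mathcal S_R,\ \mathcal E(S,a)\ge\delta\}.$$

The supremum is over all tests with $\mathbb E_S\phi\le\alpha$ for every $S\in\mathcal S_R$ satisfying $H_0$. Let

$$U_l(a)=\|T\times_la^{(l)}\|^2-N^{-1}\prod_{j\ne l}n_j .$$

Under Gaussian noise, and up to negligible terms, the *contraction test* of [13] rejects when $\sum_lU_l(a)>z_\alpha(2\sum_lv_l)^{1/2}$. Set

$$\pi(\delta)=\Phi\Big(\frac{\delta}{\sqrt{2(v_1+v_2+v_3)}}-z_\alpha\Big),\qquad \delta_*=\beta_c^2\,\frac{v_1+v_2+v_3}{\max_lv_l}.$$

**Theorem 3.1.** *Let $d=3$, and let Assumptions 2.1–2.3 hold.*

1. *We have*
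$$\lim_{N\to\infty}\Pi_N(\delta;R_N)=\begin{cases}\Phi(\sigma_{\mathbf 1}(\delta)-z_\alpha),&0<\delta<3\beta_c^2,\\ 1,&\delta>3\beta_c^2.\end{cases}$$
2. *The worst-case power of the contraction test tends to $\pi(\delta)$. For $\delta\ne3\beta_c^2$, this test is asymptotically minimax if and only if $\delta\le\delta_*$.*
3. *If $\delta<\delta_*$, there is $C=C(\delta,\mathfrak c)$ such that, for every fixed rank $R$,*
$$\limsup_{N\to\infty}\Pi_N(\delta;R)\le\pi(\delta)+C/R .$$
*For these $\delta$, the minimax power also tends to $\pi(\delta)$ when the rank is completely unrestricted.*

**Remark 3.1.** In the cubic case $\mathfrak c_l=1/3$, we have
$$\beta_c^2=\min_{0<q<1}\frac{-q-\log(1-q)}{q^3}\approx1.456,\qquad \delta_*=3\beta_c^2\approx4.37 .$$
The contraction test is thus minimax at every separation below the threshold for consistent testing. For $\alpha=0.05$, $\pi(\delta_*)\approx0.9999$. For every other shape $\delta_*<3\beta_c^2$, and a strict improvement is possible between these two values.

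### 3.2 Testing for signal matching with a reference tensor

Now $a$ is unknown. We observe independent tensors $T$ and $T^{(0)}$ from (1.1) and (2.2), where $\beta_0$ is fixed and known. The parameter is the pair $(S,a)$, with $S\in\mathcal S_{R_N}$ and $\|S\|^2\le R_N$. Let $\Pi^{\rm m}_N(\delta)$ be the minimax power of level-$\alpha$ tests of $\mathcal E=0$ against $\mathcal E\ge\delta$ over this set.

**Theorem 3.2.** *Let $d=3$, and let Assumptions 2.1–2.3 hold. If $\beta_0<\beta_c$, then $\Pi_N^{\rm m}(\delta)\to\alpha$ for every $\delta>0$. If $\beta_0>\beta_c$, then*

$$\lim_{N\to\infty}\Pi^{\rm m}_N(\delta)=\begin{cases}\Phi(\sigma_{q^*}(\delta)-z_\alpha),&0<\delta<3\beta_c^2,\\ 1,&\delta>3\beta_c^2.\end{cases}$$

**Remark 3.2.** Remark 4.1 of [13] argues informally that matching is difficult with a weak reference. Theorem 3.2 gives the exact worst-case threshold.

Above that threshold, $\sigma_{q^*}<\sigma_{\mathbf 1}$. Hence, for $\delta<3\beta_c^2$, no reference of fixed strength yields the minimax power available with known directions. In the cubic case,
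$$\sigma_{q^*}(\delta)=q_1^*\,\delta\sqrt{3/2},\qquad q_1^*=\tfrac12\Big(1+\sqrt{1-4/(3\beta_0^2)}\Big).$$
By Lemma B.1, the two-step contraction test of [13] attains this value when it uses the estimator $\hat a$ of Proposition 2.1.

### 3.3 Outline of the proof

Let $S_{\ge b}$ be the sum of the components with $\beta_r\ge b$. Bessel's inequality gives

$$e_l(S,a)\le b^2+e_l(S_{\ge b},a). \tag{3.2}$$

We show that the capacity of one mode to hide alignment energy is exactly $\beta_c^2$.

*Least favourable signals.* We spread an energy $e_l<\beta_c^2$ over $k$ components. Each has a fixed subcritical SNR and alignment of order $k^{-1/2}$. Even when the other components are revealed, a given component cannot be estimated. We may therefore restrict the second moment of the likelihood ratio to pairs of signals with small overlaps. This truncation is adapted from the work of Mossel, Sly and Sohn [14] on block models. As $k\to\infty$, the likelihood ratio of the whole tensor becomes a function of the three contraction norms.

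*Attaining the bound.* If $e_l>\beta_c^2$, then (3.2) forces some energy onto supercritical components. Theorem 2.1 locates a fixed fraction of it in a space of dimension $o(N^2)$, where a chi-square test detects it. We combine this screening test with a weighted contraction test, in the manner of power enhancement [6].

## 4 The general case of $d$-fold tensors ($d\ge4$)

The definitions of $\Pi_N$ and $\Pi_N^{\rm m}$ apply to every order.

**Theorem 4.1.** *Let $d\ge4$, and let Assumptions 2.1–2.3 hold. Then*

$$\lim_{N\to\infty}\Pi_N(\delta;R_N)=\begin{cases}\alpha,&0<\delta<d\beta_c^2,\\1,&\delta>d\beta_c^2.\end{cases}$$

*The matching power $\Pi_N^{\rm m}(\delta)$ has the same limits if $\beta_0>\beta_c$. It tends to $\alpha$ for every $\delta>0$ if $\beta_0<\beta_c$.*

**Remark 4.1.** For $d\ge4$, the drift in [13, Proposition 5.1] vanishes when each component is aligned in only one mode. That test therefore has no power beyond its size on part of $H_1$. Theorem 4.1 shows that no test has nontrivial worst-case power when $\delta<d\beta_c^2$. When $\delta>d\beta_c^2$, the worst-case power can be raised to one.

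The boundary values $\delta=d\beta_c^2$ and $\beta_0=\beta_c$ are not treated, at any order.

---

# Supplementary Materials

Section A treats the rank-one model, and §B the contraction statistics. Section C constructs the least favourable signals. Section D proves Theorem 2.1 and builds the screening test. Section E completes the proofs of the testing theorems.

We use three standard Gaussian facts.

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.
- **(G2)** If $Y$ is Gaussian with identity covariance, then $\mathbb P(Y\in A)\,\mathbb P({\rm dist}(Y,A)\ge s)\le e^{-s^2/4}$.
- **(G3)** A standard Gaussian tensor of fixed order with sides $O(N)$ satisfies $\mathbb E\|X\|_{\rm inj}^2\le C_0^2N$.

We also use the I-MMSE identity [7]. For a bounded random vector $\mu$,
$$\frac{d}{dt}I(\mu;\sqrt t\mu+X)=\frac12\mathbb E\big\|\mu-\mathbb E[\mu\mid\sqrt t\mu+X]\big\|^2 .$$

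## A The rank-one model

### A.1 The limiting divergence

Let $m_l\le n_l$ with $m_l/N\to\mathfrak c_l$, and let $x^{(l)}\in\mathbb R^{m_l}$ be independent uniform unit vectors. Let $\xi(q)=\sum_\nu\lambda_\nu\prod_lq_l^{\nu_l}$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. For each $\nu$, observe $\sqrt{N\lambda_\nu}\bigotimes_l(x^{(l)})^{\otimes\nu_l}$ in independent standard Gaussian noise.

Let $D_N(\xi)$ be the Kullback–Leibler divergence of the observations from pure noise. Their mutual information with $x$ is $N\xi(\mathbf 1)/2-D_N(\xi)$. Let $\omega_l$ be the inner product of $x^{(l)}$ with a posterior draw. The I-MMSE identity gives

$$\frac{\partial D_N}{\partial\lambda_\nu}=\frac N2\,\mathbb E\prod_l\omega_l^{\nu_l}\in[0,N/2], \tag{A.1}$$

and this derivative is nondecreasing in $\lambda_\nu$.

**Proposition A.1.** $D_N(\xi)/N\to\frac12\max_{q\in[0,1)^d}\{\xi(q)-J(q)\}$.

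*Proof.* We specialize the following result of Chen, Mourrat and Xia [3, Theorem 1.1].

Let $\mathsf X\in\mathbb R^{M\times K}$ be random with $\|\mathsf X\|^2\le MK$, and fix a matrix $A$ with $K^p$ rows. For $t\ge0$ and a $K\times K$ matrix $h\succeq0$, observe $\sqrt{2t/M^{p-1}}\,\mathsf X^{\otimes p}A$ and $\mathsf X\sqrt{2h}$ in standard Gaussian noise. Let $M\mathsf F_M(t,h)$ be their log-likelihood ratio against pure noise. Suppose that $\mathbb E\mathsf F_M(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$. Suppose also that $\mathbb E\sup|\mathsf F_M-\mathbb E\mathsf F_M|^2\to0$ on compact sets. Then

$$\mathbb E\mathsf F_M(t,0)\to\sup_{q\succeq0}\inf_{h\succeq0}\{\psi(h)-\langle q,h\rangle+t\langle AA^\top,q^{\otimes p}\rangle\}. \tag{A.2}$$

Take $M=N+1$, $K=d+1$, $p=\deg\xi$ and $t=1/2$. The first $d$ columns of $\mathsf X$ are the vectors $\sqrt Mx^{(l)}$, placed in disjoint blocks of rows. The last column is $\sqrt M$ times the last coordinate vector. For each $\nu$, give $A$ a column with one nonzero entry $\sqrt{\lambda_\nu}$. Its multi-index lists each $l$ exactly $\nu_l$ times and is padded with the index $K$. This gives our observations with $N+1$ in place of $N$. By (A.1), that replacement changes $D_N$ by $O(1)$.

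To find $\psi$, consider $y=\sqrt{sm}\,x+Z$, with $x$ a uniform unit vector in $\mathbb R^m$ and $Z$ standard Gaussian. Then $\|y\|^2/m\to1+s$. By Laplace's method, the normalized log-likelihood ratio converges to
$$\max_{|r|<1}\Big\{r\sqrt{s(1+s)}+\tfrac12\log(1-r^2)\Big\}-\frac s2=\frac{s-\log(1+s)}2 .$$
It is bounded by $s/2+\|y\|\sqrt{s/m}$ in absolute value, so its mean converges too. The row blocks are independent, and hence
$$\psi(h)=h_{KK}+\sum_{l\le d}\Big\{h_{ll}-\frac{\mathfrak c_l}2\log\Big(1+\frac{2h_{ll}}{\mathfrak c_l}\Big)\Big\}.$$

Given $\mathsf X$, the function $\mathsf F_M(t,h)$ is $O(M^{-1/2})$-Lipschitz in the noise. By rotation invariance within blocks, its conditional mean does not depend on $\mathsf X$. So its variance is $O(1/M)$. By (G3), it is also Lipschitz in $(\sqrt t,\sqrt h)$ on compact sets, with a constant bounded in $L^2$. A finite net now gives the concentration hypothesis.

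In (A.2), both $\psi$ and the last term depend only on diagonal entries. Restricting the infimum to diagonal $h$ shows that replacing $q$ by its diagonal cannot lower the value. For diagonal $q$, the infimum of $\psi(h)-\langle q,h\rangle$ is $-J(q_{11},\dots,q_{dd})/2$ if $q_{KK}\le1$ and all other $q_{ll}<1$. Otherwise it is $-\infty$. The choice $q_{KK}=1$ is optimal, which proves the claim. ∎

### A.2 A robust converse below $\beta_c$

**Lemma A.1.** *For $0<\bar\beta<\beta_c$ and $\eta>0$, there is $\gamma>0$ such that the following holds for every fixed $m$. Let $w$ be the tensor product of independent uniform unit vectors in given subspaces of dimensions $n_l-m$. Observe $\beta w+\Delta+N^{-1/2}X$, where $\beta\le\bar\beta$ and $\Delta$ is a function of the factors of $w$ with $\|\Delta\|\le\gamma$. Then $\mathbb P(|\langle\hat u,w\rangle|\ge\eta)\to0$, uniformly over $\beta$, $\Delta$ and estimators $\hat u$ of unit norm.*

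*Proof.* First let $\Delta=0$, and call the probability $p_N$. Fix $b\in(\bar\beta,\beta_c)$ and put $s=(b^2-\bar\beta^2)\eta^2/8$. Besides $Y_1=\sqrt N\beta w+X$, consider $Y_2=\sqrt{N(b^2-\beta^2)}\,w+X'$ with independent noise.

A rotation turns $(Y_1,Y_2)$ into one observation with SNR $b$ and one of pure noise. So their likelihood ratio $\ell$ against pure noise satisfies $\mathbb E\log\ell=o(N)$, by Proposition A.1. Given $w$, the function $\log\ell$ is $b\sqrt N$-Lipschitz in the noise, and its mean does not depend on $w$. By (G1), $\mathbb P(\log\ell>2sN)\le e^{-s^2N/(2b^2)}$ for large $N$.

The event $\{|\langle\hat u(Y_1),Y_2\rangle|\ge\sqrt{8sN}\}$ has probability at least $p_N/2$. Under pure noise it has probability at most $2e^{-4sN}$. Therefore
$$p_N/2\le2e^{-2sN}+e^{-s^2N/(2b^2)} .$$
Thus $p_N\le6e^{-cN}$, where $c>0$ does not depend on $m$.

Given the factors of $w$, adding $\Delta$ changes the law by a density with second moment at most $e^{N\gamma^2}$. By Cauchy–Schwarz, the probability is then at most $(6e^{-cN+\gamma^2N})^{1/2}$. Take $\gamma^2=c/2$. ∎

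### A.3 Proof of Proposition 2.1

*Uniqueness.* Since $f(\beta_0)>0$, every maximizer is interior. It therefore satisfies $\mathfrak c_lq_l^2/(1-q_l)=\beta_0^2\prod_jq_j$ for all $l$. So it lies on the curve $q(\lambda)$, $\lambda>0$, defined by $\mathfrak c_lq_l^2/(1-q_l)=\lambda$.

Along this curve, the derivative of the objective has the sign of
$$\log\beta_0^2+\sum_l\log q_l(\lambda)-\log\lambda .$$
This expression is strictly concave in $\log\lambda$, because $\log\lambda$ is increasing and strictly convex in $\log q_l$. Hence the objective has at most one local maximum on the curve.

*Part 1.* We add a weak observation of a high tensor power, a device used in [1]. Apply Proposition A.1 to $\beta_0^2\prod_jq_j+sq_l^{2k}$. Use (A.1) and convexity in $s$, and let $N\to\infty$ and then $s\downarrow0$. Since the maximizer is unique, this gives
$$\limsup_N\mathbb E\omega_l^{2k}\le(q_l^*)^{2k}\qquad\text{for every }k .$$
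By Markov's inequality, $|\omega_l|\le q_l^*+o_{\mathbb P}(1)$. A left difference quotient in $\beta_0^2$ similarly gives $\liminf_N\mathbb E\prod_l\omega_l\ge\prod_lq_l^*>0$. Together these bounds force $|\omega_l|\to q_l^*$.

*Part 2.* Fix $l$ and drop it from the notation. Given $T^{(0)}$, let $\Sigma$ be the conditional mean of $aa^\top$, and let $\mathsf C$ be the conditional covariance of $a\otimes a$. Then
$$\mathbb E[\omega^2\mid T^{(0)}]=\|\Sigma\|^2,\qquad \mathbb E[\omega^4\mid T^{(0)}]=\|\mathsf C+{\rm vec}\Sigma\,({\rm vec}\Sigma)^\top\|^2\ge\|\mathsf C\|^2+\|\Sigma\|^4 .$$
By part 1, $\|\Sigma\|\to q^*$ and $\|\mathsf C\|\to0$ in probability.

Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $\Sigma$, with orthonormal eigenvectors $y_1,y_2$. Since $\|\mathsf C\|\to0$, we have $\langle y_j,a\rangle^2-\lambda_j\to0$ and $\langle y_1,a\rangle\langle y_2,a\rangle\to0$. So $\lambda_1\lambda_2\to0$, and hence $\lambda_2\to0$. As ${\rm Tr}\,\Sigma=1$, we have $0\le\|\Sigma\|^2-\lambda_1^2\le\lambda_2$. Thus $\langle y_1,a\rangle^2\to q^*$.

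Finally, rotate the data by independent Haar matrices, apply this estimator, and rotate the output back. The resulting $\hat a$ is equivariant, and its overlap has the same law for every $a$. ∎

## B The contraction statistics

We treat the two problems together, except for matching with $\beta_0<\beta_c$, which is handled in §E.

- *Alignment:* put $\hat a=a$ and $q=\mathbf 1$.
- *Matching with $\beta_0>\beta_c$:* take $\hat a$ and $q=q^*$ from Proposition 2.1.

**Lemma B.1.** *Uniformly over the parameter set,*

$$e_l(S,\hat a)=(q_l+o_{\mathbb P}(1))\,e_l(S,a)+o_{\mathbb P}(1). \tag{B.1}$$

*If $d=3$, then also*

$$U_l(\hat a)=(q_l+o_{\mathbb P}(1))\,e_l(S,a)+U_l^0+o_{\mathbb P}(1). \tag{B.2}$$

*The law of $(U_1^0,U_2^0,U_3^0)$ does not depend on the parameter, and converges to that of independent $\mathcal N(0,2v_l)$ variables. For alignment, no rank restriction is needed.*

*Proof.* For matching, write $\hat a^{(l)}=\langle\hat a^{(l)},a^{(l)}\rangle a^{(l)}+y$. By equivariance, $y$ is isotropic in $(a^{(l)})^\perp$. Hence $\mathbb E\|S\times_ly\|^2\le\|S\|^2/(n_l-1)\to0$, and (B.1) follows.

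Now condition on $\hat a$, and put $U_l^0=N^{-1}(\|X\times_l\hat a^{(l)}\|^2-\prod_{j\ne l}n_j)$. The difference $U_l(\hat a)-e_l(S,\hat a)-U_l^0$ is centred Gaussian with variance $4e_l(S,\hat a)/N$. This gives (B.2).

Rotate each $\hat a^{(l)}$ to the first coordinate vector. The $U_l^0$ are then centred sums of squares over three faces of $X$. The faces share $O(N)$ entries, which contribute $O_{\mathbb P}(N^{-1/2})$. The classical central limit theorem applies to the remaining disjoint sums. ∎

For $d=3$ and a nonzero $e\in[0,\infty)^3$, define
$$\sigma(e)^2=\sum_l\frac{q_l^2e_l^2}{2v_l},\qquad Z_N^e=\frac1{\sigma(e)}\sum_l\frac{q_le_l}{2v_l}U_l(\hat a).$$
Along any sequence of parameters whose energies converge to $e'$, Lemma B.1 gives

$$Z_N^e\overset d\longrightarrow\mathcal N\Big(\frac1{\sigma(e)}\sum_l\frac{q_l^2e_le_l'}{2v_l},\,1\Big). \tag{B.3}$$

## C Least favourable signals

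### C.1 The prior and its second moment

For alignment, let $a$ be fixed and let $\Xi$ be a constant. For matching, let $a$ be uniform and let $\Xi=T^{(0)}$.

Fix a rank $m$. Give each $r\le m$ an SNR $\beta_r$, a mode $l(r)$ and a number $\rho_r\ge0$. Let $\rho^{(l)}\in\mathbb R^m$ have entries $\rho_r1\{l(r)=l\}$, and assume $\|\rho^{(l)}\|<1$.

Given $(\Xi,a)$, draw independent uniform orthonormal $m$-frames $H^{(l)}$ in $(a^{(l)})^\perp$. Take the factors $x^{(r,l)}$ to be the columns of

$$F^{(l)}=a^{(l)}\rho^{(l)\top}+H^{(l)}\Gamma^{(l)},\qquad \Gamma^{(l)}=(I-\rho^{(l)}\rho^{(l)\top})^{1/2}. \tag{C.1}$$

These columns are orthonormal, and $F^{(l)\top}a^{(l)}=\rho^{(l)}$.

Let $\mathbb P$ be the resulting law of $(\Xi,T)$. Let $\mathbb Q$ be its law when $S=0$, which is a mixture of null laws. Put $L=d\mathbb P/d\mathbb Q$ and $\theta_r=\beta_r\rho_r$.

**Proposition C.1.** *For $0<\bar\beta<\beta_c$ there is $\eta_0>0$, independent of $m$, with the following property. Suppose that*

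$$\beta_r\le\bar\beta\quad\text{and}\quad\rho_r^2\le\eta_0\big(1-\|\rho^{(l(r))}\|^2\big)\qquad\text{for all }r. \tag{C.2}$$

*Then there is $0\le\tilde L\le L$ with $\mathbb E_{\mathbb Q}(L-\tilde L)\to0$ and $\limsup_N\mathbb E_{\mathbb Q}\tilde L^2\le\Lambda$. Here $\Lambda=1$ if $d\ge4$, while for $d=3$,*
$$\Lambda=\prod_{l=1}^3\ \prod_{r,s:\,l(r)=l(s)=l}\big(1-q_l^2\theta_r^2\theta_s^2/v_l\big)^{-1/2}.$$

*Proof.* Choose $\eta\in(0,1/3]$ with

$$\bar\beta^2\{(3\eta)^{1/3}+\eta\}\le\min_l\mathfrak c_l/40 . \tag{C.3}$$

Take $\gamma$ from Lemma A.1, and choose $\eta_0$ with $2\sqrt{\eta_0}\le\min(\eta,\gamma/\bar\beta)$.

*Step 1: no component can be estimated.* Let $S'=\sum_s\beta_su_s'$ be a posterior draw given $(\Xi,T)$. We claim that the event
$$\mathcal A=\Big\{\max_{r,s}|\langle u_r,u_s'\rangle|\le2\eta\Big\}$$
has probability tending to one.

Fix $r$. Condition on $\Xi$, on $a$, and on the factors of all components other than $r$. Let $V_l$ be the $m$-dimensional span of $a^{(l)}$ and the revealed factors in mode $l$. By rotation invariance,
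$$x^{(r,l)}=p_l+(1-\|p_l\|^2)^{1/2}y_l ,$$
where $p_l\in V_l$ is known and the $y_l$ are independent uniform unit vectors in $V_l^\perp$.

We have $p_l=0$ unless $l=l(r)$. For $l=l(r)$, the vector $p_l$ is parallel to $a^{(l)}-\sum_{s\ne r}\rho^{(l)}_sx^{(s,l)}$. Therefore
$$\|p_l\|^2=\frac{\rho_r^2}{1-\|\rho^{(l)}\|^2+\rho_r^2}\le\eta_0 .$$
So $w=\bigotimes_ly_l$ satisfies $\|u_r-w\|\le2\sqrt{\eta_0}$.

Subtracting the revealed components from $T$ leaves the observation of Lemma A.1, with $\Delta=\beta_r(u_r-w)$. Each $u_s'$ is a randomized estimator based on that observation. Hence $|\langle u_s',w\rangle|<\eta$ with probability tending to one. A union bound over $r,s$ proves the claim.

*Step 2: truncation.* Put $g=\mathbb P(\mathcal A\mid\Xi,T)$ and $\tilde L=Lg$. Then $\mathbb E_{\mathbb Q}(L-\tilde L)=\mathbb P(\mathcal A^c)\to0$.

Let $\bar{\mathbb E}$ denote expectation over two copies $(a,S)$ and $(a',S')$ that are independent given $\Xi$. Put $\ell_S=\exp(N\langle S,T\rangle-N\|S\|^2/2)$. With $T$ held fixed, Bayes' formula gives $L^2g=\bar{\mathbb E}[\ell_S\ell_{S'}1_{\mathcal A}\mid\Xi]$. Consequently,

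$$\mathbb E_{\mathbb Q}\tilde L^2\le\mathbb E_{\mathbb Q}L^2g=\bar{\mathbb E}\big[e^{N\langle S,S'\rangle}1_{\mathcal A}\big]. \tag{C.4}$$

The rest of the proof takes place under $\bar{\mathbb E}$. There, $\omega_l=\langle a^{(l)},a'^{(l)}\rangle$ satisfies $|\omega_l|\to q_l$, by Proposition 2.1 in the matching case.

*Step 3: the overlap matrices.* Dropping the mode index, (C.1) gives
$$F^\top F'=\omega\rho\rho^\top+E,\qquad E=\Gamma H^\top F'+\rho\,a^\top H'\Gamma .$$
In particular, $\|E\|\le\|H^\top F'\|+\|H'^\top a\|$.

Realize $H$ as the polar factor of a matrix $G$ whose $m$ columns are independent standard Gaussian vectors in $a^\perp$. Then $\mathbb E[G\mid H]=\kappa_nH$, where $\kappa_n^2/n\to1$. Let $B$ have at most $m$ orthonormal columns. For large $n$, Jensen's inequality yields
$$\mathbb Ee^{n\|H^\top B\|^2/4}\le\mathbb Ee^{\|G^\top B\|^2/3}\le3^{m^2/2}.$$
The modes are independent given $(a,a')$. By Cauchy–Schwarz,

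$$\bar{\mathbb E}\exp\Big(\sum_l\frac{n_l}{16}\|E^{(l)}\|^2\Big)\le3^{dm^2/2}. \tag{C.5}$$

Each component is aligned in at most one mode. Therefore

$$\langle u_r,u_s'\rangle=\prod_jE^{(j)}_{rs}+1\{l(r)=l(s)\}\,\omega_{l(r)}\rho_r\rho_s\prod_{j\ne l(r)}E^{(j)}_{rs}. \tag{C.6}$$

*Step 4: uniform integrability.* When the second term of (C.6) is present, its factors $E^{(j)}_{rs}$ are inner products of unit vectors, and there are at least two of them. So this term is at most $\eta\min\{1,\sum_j(E_{rs}^{(j)})^2\}$ in absolute value.

On $\mathcal A$, the absolute value $y$ of the first term is thus at most $3\eta$. The arithmetic–geometric mean inequality gives
$$y=y^{1-2/d}y^{2/d}\le(3\eta)^{1/3}\sum_j(E_{rs}^{(j)})^2 .$$
By (C.3), we obtain $2N\langle S,S'\rangle\le\sum_ln_l\|E^{(l)}\|^2/16$ on $\mathcal A$ for large $N$. By (C.5), the last integrand in (C.4) is bounded in $L^2$.

*Step 5: the limit.* By (C.5), each $E^{(l)}$ is $O_{\mathbb P}(N^{-1/2})$. Hence $1_{\mathcal A}\to1$. If $d\ge4$, then (C.6) gives $N\langle S,S'\rangle\to0$, and the right side of (C.4) tends to one.

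If $d=3$, only the second term of (C.6) contributes. The entries occurring in it are $E^{(j)}_{rs}=(H^{(j)\top}H'^{(j)})_{rs}$. In the Gaussian representation of Step 3,
$$\sqrt n\,H^\top H'=G^\top G'/\sqrt n+o_{\mathbb P}(1).$$
Removing the projections onto $a^\perp$ and $a'^\perp$ changes $G^\top G'$ by $O_{\mathbb P}(1)$. So these matrices converge, uniformly in $(a,a')$, to independent standard Gaussian matrices. It follows that
$$N\langle S,S'\rangle\overset d\longrightarrow\sum_l\ \sum_{r,s:\,l(r)=l(s)=l}\frac{q_l\theta_r\theta_s}{\sqrt{v_l}}\,g_{rs}g'_{rs},$$
with independent standard normal $g_{rs},g'_{rs}$. The signs of the $\omega_l$ are immaterial by symmetry. Since $\mathbb Ee^{tgg'}=(1-t^2)^{-1/2}$ for $|t|<1$, Step 4 shows that the right side of (C.4) tends to $\Lambda$. ∎

### C.2 The power bound

**Proposition C.2.** *Let $e\in[0,\beta_c^2)^d$ be nonzero. For every sufficiently large fixed $k$, there is a prior on signals of rank $dk$, with fixed SNRs and alignment energies $e$, such that all level-$\alpha$ tests $\phi$ satisfy*
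$$\limsup_N\mathbb E_{\mathbb P}\phi\le\begin{cases}\Phi(\sigma(e)-z_\alpha)+C/k,&d=3,\\ \alpha,&d\ge4.\end{cases}$$
*The constant $C$ does not depend on $k$.*

*Proof.* Choose $\bar\beta$ with $\max_le_l<\bar\beta^2<\beta_c^2$. Assign $k$ components to each mode $l$, with $\beta_r=\bar\beta$ and $\rho_r^2=e_l/(k\bar\beta^2)$. The energies equal $e$. Since $\|\rho^{(l)}\|^2=e_l/\bar\beta^2<1$ does not depend on $k$, condition (C.2) holds for large $k$.

If $d\ge4$, Proposition C.1 gives $\mathbb E_{\mathbb Q}(\tilde L-1)^2\to0$. So $\mathbb P$ and $\mathbb Q$ merge in total variation.

If $d=3$, write $\sigma=\sigma(e)$. Then
$$\Lambda=\prod_l\Big(1-\frac{q_l^2e_l^2}{k^2v_l}\Big)^{-k^2/2}=\exp(\sigma^2)+O(k^{-2}).$$
By (B.3), $Z_N^e$ tends to $\mathcal N(0,1)$ under $\mathbb Q$ and to $\mathcal N(\sigma,1)$ under $\mathbb P$. Put $h(z)=\exp(\sigma z-\sigma^2/2)$ and $h_K=\min(h,K)$. With $Z$ standard normal,
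$$\limsup_N\mathbb E_{\mathbb Q}\big(\tilde L-h_K(Z_N^e)\big)^2\le\Lambda-2\,\mathbb Eh_K(Z+\sigma)+\mathbb Eh_K(Z)^2 .$$
As $K\to\infty$, the right side tends to $\Lambda-\exp(\sigma^2)=O(k^{-2})$.

Put $t=h(z_\alpha)$. A level-$\alpha$ test satisfies
$$\mathbb E_{\mathbb Q}\,\phi\,h_K(Z_N^e)\le\alpha t+\mathbb E_{\mathbb Q}(h_K(Z_N^e)-t)_+ .$$
The limit of the right side is at most $\alpha t+\mathbb E(h(Z)-t)_+=\Phi(\sigma-z_\alpha)$. Since $\mathbb E_{\mathbb P}\phi=\mathbb E_{\mathbb Q}\tilde L\phi+o(1)$, Cauchy–Schwarz completes the proof. ∎

## D Supercritical components

### D.1 Proof of Theorem 2.1

**Lemma D.1.** *In the setting of Theorem 2.1, there is $c_1>0$ with the following property. For large $N$, some estimator $V$ of dimension at most $R_N$ satisfies $\mathbb E_S\|P_Vw_r\|^2\ge c_1$ for all $S\in\mathcal S_{R_N}$ and all $r$ with $\beta_r\ge b$.*

*Proof. Step 1: reduction to invariant priors.* We use the statistical minimax theorem [12, Chapter 2]. Consider a dominated experiment with a compact metric action space and a bounded gain that is continuous in the action. Then the maximin gain equals the infimum of the Bayes gain over finitely supported priors.

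Here a parameter is a signal with one marked component, written $S=\beta u+S_0$ with $\beta\ge b$. Write $x^{(j)}$ for the factors of $u$, and $w=\bigotimes_{j\ne l,i}x^{(j)}$. We must bound the Bayes gain below, uniformly in the prior.

Put $B=\max(b,8C_0)$. Choose $0<\kappa<\min(1,b/2)$ so that

$$(b'+\kappa)^2-(1-\kappa)(b'-2\kappa)^2\le f(b)\qquad\text{for all }b'\in[b,B]. \tag{D.1}$$

Cover $[b,\infty)$ by $[B,\infty)$ and finitely many intervals $[b',b'+\kappa]$ with $b'\in[b,B]$. At the cost of a constant factor in the gain, we may assume that $\beta$ lies in one of these sets.

We may also rotate the prior by independent Haar matrices in all modes. Indeed, an estimator can apply these rotations to the data and undo them on its output.

The rotated prior has the following description. Let $\mathcal H$ consist of $\beta$ and the decomposition of $S_0$. Draw independent uniform unit vectors $\tilde x^{(j)}\in\mathbb R^{n_j}$, independently of $\mathcal H$. Let $x^{(j)}$ be the normalized projection of $\tilde x^{(j)}$ away from the mode-$j$ factors of $S_0$. Then

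$$\mathbb E\|x^{(j)}-\tilde x^{(j)}\|^2\le2R_N/n_j\to0 . \tag{D.2}$$

All $o(1)$ terms below are uniform in the prior.

*Step 2: candidate estimators.* For $0<t\le1$, the observation $Y_t=\sqrt{tN}S+X$ can be simulated from $T$ by rescaling and adding noise. Let $S'=\sum_s\beta_s'u_s'$ be a posterior draw given $Y_t$. Let $V_t$ be the span of the orthonormal tensors $w_s'=\bigotimes_{j\ne l,i}x'^{(s,j)}$.

Both $Y_t-\sqrt{tN}S$ and $Y_t-\sqrt{tN}S'$ are standard Gaussian. By (G3), $\zeta_t=\|S-S'\|_{\rm inj}$ satisfies $\mathbb E\zeta_t^2\le4C_0^2/t$.

Pair $S$ and $S'$ with the tensor obtained from $u'_s$ by replacing its $l$-th factor with $x^{(l)}$. This shows that $|\beta'_s\langle x^{(l)},x'^{(s,l)}\rangle|\le\beta+\zeta_t$. By Cauchy–Schwarz and Bessel's inequality,

$$\langle S',u\rangle=\sum_s\beta_s'\langle x^{(l)},x'^{(s,l)}\rangle\langle x^{(i)},x'^{(s,i)}\rangle\langle w,w_s'\rangle\le(\beta+\zeta_t)\|P_{V_t}w\|. \tag{D.3}$$

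Suppose first that $\beta\ge B$. Since $\langle S',u\rangle\ge\beta-\zeta_t$, we get $\mathbb E\|P_{V_1}w\|\ge1-2\,\mathbb E\zeta_1/B\ge1/2$. This settles that case.

*Step 3: failure would make the mutual information large.* Now let $\beta\in[b',b'+\kappa]$. Put $g=\kappa/(B+1+2C_0/\sqrt\kappa)$. Suppose, for a contradiction, that $\mathbb E\|P_{V_t}w\|^2\le g^2$ for every $t\in[\kappa,1]$. Then (D.3) gives $\mathbb E\langle S-S',u\rangle\ge b'-\kappa$ for these $t$.

Let $\tilde u=\bigotimes_j\tilde x^{(j)}$. Telescoping gives $|\langle S-S',u-\tilde u\rangle|\le\zeta_t\sum_j\|x^{(j)}-\tilde x^{(j)}\|$. By (D.2), $\mathbb E\langle S-S',\tilde u\rangle\ge b'-2\kappa$ for large $N$.

We have $I(\tilde x;Y_t)=I(S;Y_t)-I(S;Y_t\mid\tilde x)$. Apply the I-MMSE identity to both terms. Since $\tilde u$ is a unit tensor determined by $\tilde x$,
$$\frac d{dt}I(\tilde x;Y_t)=\frac N2\,\mathbb E\big\|\mathbb E[S\mid Y_t,\tilde x]-\mathbb E[S\mid Y_t]\big\|^2\ge\frac N2\big(\mathbb E\langle S-S',\tilde u\rangle\big)^2 .$$
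Integrating over $[\kappa,1]$ yields

$$I(\tilde x;Y_1)\ge\tfrac N2(1-\kappa)(b'-2\kappa)^2 . \tag{D.4}$$

*Step 4: the mutual information is smaller.* Since $\tilde x$ is independent of $\mathcal H$, we have $I(\tilde x;Y_1)\le I(\tilde x;Y_1\mid\mathcal H)$. Given $\mathcal H$, subtracting $\sqrt NS_0$ leaves a rank-one model whose $j$-th dimension lies between $n_j-R_N$ and $n_j$.

Proposition A.1 holds along every such sequence of dimensions, and hence uniformly. The divergence is nondecreasing in the SNR, so
$$I(\tilde x;Y_1)\le\tfrac N2(b'+\kappa)^2-Nf(b)+o(N).$$
As $f(b)>0$, this contradicts (D.1) and (D.4). So some $V_t$ has gain greater than $g^2$. ∎

To prove Theorem 2.1, we raise the probability of success to $1-o(1)$. Choose $\tau\in(0,1)$ with $\sqrt{1-\tau}\,b>\beta_c$, and take $c_1$ from Lemma D.1 for this smaller SNR.

Put $Y=\sqrt NT$ and $M=\lceil\sqrt{N/R_N}\rceil$. Run the estimator $M$ times on $N^{-1/2}(\sqrt{1-\tau}\,Y+\sqrt\tau X')$, each time with fresh noise $X'$. Let $V$ be the sum of the resulting subspaces. Its dimension is at most $MR_N=o(N)$.

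Fix $S$ and $r$. Let $p(y)$ be the probability, given $Y=y$, that one run captures a squared projection of $w_r$ of at least $c_1/2$. Then $\mathbb Ep(Y)\ge c_1/2$. So $A=\{y:p(y)\ge c_1/4\}$ has probability at least $c_1/4$.

A Gaussian change of measure and Cauchy–Schwarz give $p(y')^2\le p(y)\exp(\|y-y'\|^2/\tau)$. By (G2), for every $s>0$,
$$\mathbb P_S(\|P_Vw_r\|^2<c_1/2)\le\frac4{c_1}e^{-s^2/4}+\exp\Big(-\frac{Mc_1^2}{16}e^{-s^2/\tau}\Big).$$
Let $N\to\infty$ and then $s\to\infty$. ∎

### D.2 A screening test

**Proposition D.1.** *For $b>\beta_c$ and $\epsilon>0$, there are $\epsilon'>0$ and tests $\psi_N(T,a)$ with the following properties, uniformly in $a$ and $S\in\mathcal S_{R_N}$.*

1. *If $\mathcal E(S,a)\le\epsilon'$, then $\mathbb E_S\psi_N\to0$.*
2. *If $\max_le_l(S_{\ge b},a)\ge\epsilon$, then $\mathbb E_S\psi_N\to1$.*

*Proof.* Choose $\tau\in(0,1)$ with $\sqrt{1-\tau}\,b>\beta_c$. Using fresh noise $X'$, form the independent tensors
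$$T_1=\sqrt{1-\tau}\,T+\sqrt{\tau/N}\,X',\qquad T_2=\sqrt\tau\,T-\sqrt{(1-\tau)/N}\,X' .$$
For each $l$, choose $i\ne l$ and obtain $V$ from $T_1$ by Theorem 2.1. We may use one constant $c$ for all $l$. Let $P_V$ act on the modes other than $l$ and $i$, and put
$$W_l=\|P_V(T_2\times_la^{(l)})\|^2-n_i\dim V/N .$$

By orthogonality in mode $i$, the conditional mean of $W_l$ given $V$ is
$$\mu_l=\tau\sum_r\beta_r^2\langle x^{(r,l)},a^{(l)}\rangle^2\|P_Vw_r\|^2 .$$
Its conditional variance is $2n_i\dim V/N^2+4\mu_l/N=o(1)(1+\mu_l)$.

Reject when $\max_lW_l>\tau c\epsilon/4$. Since $\mu_l\le\tau\mathcal E$, part 1 holds with $\epsilon'=c\epsilon/8$.

For part 2, take $l$ with $e_l(S_{\ge b},a)\ge\epsilon$. Consider the fraction of this energy carried by components with $\|P_Vw_r\|^2<c$. By Theorem 2.1, its expectation is $o(1)$. Markov's inequality gives $\mu_l\ge\tau c\epsilon/2$ with probability $1-o(1)$. Chebyshev's inequality completes the proof. ∎

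## E Proofs of Theorems 3.1, 3.2 and 4.1

The constant test $\phi\equiv\alpha$ has power $\alpha$. A test of size $\alpha+o(1)$ has level $\alpha$ after multiplication by a factor $1-o(1)$.

*Upper bounds on the minimax power.* Let $\delta<d\beta_c^2$. For fixed $k$, the priors of Proposition C.2 are eventually supported on the parameter set, since $R_N\to\infty$.

For $d\ge4$, take $e_l=\delta/d$. For $d=3$, let $e^*$ be the minimizer in (3.1), and take $e=(1-s)e^*+s(\delta/3)\mathbf 1$ with $0<s<1$. This point lies in $[0,\beta_c^2)^3$, and its coordinates sum to at least $\delta$. Letting $k\to\infty$ and then $s\downarrow0$ gives the bound $\Phi(\sigma_q(\delta)-z_\alpha)$.

*Tests attaining the limits.* Fix $\epsilon>0$ and put $b^2=\beta_c^2+\epsilon$. Take $\psi_N$ from Proposition D.1 with parameters $b$ and $\epsilon\min_lq_l/2$, and evaluate it at $(T,\hat a)$.

By (B.1), its size tends to zero. By (3.2), and by (B.1) applied to $S_{\ge b}$, its power tends to one uniformly over parameters with $\max_le_l\ge\beta_c^2+2\epsilon$. If $\delta>d\beta_c^2$ and $\epsilon$ is small, every alternative satisfies this inequality.

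For $d=3$ and $\delta<3\beta_c^2$, reject when $\psi_N=1$ or $Z_N^{e^*}>z_\alpha$. This test has size $\alpha+o(1)$. The alternatives not already covered by $\psi_N$ have energies in the compact set
$$K_\epsilon=\Big\{e\in[0,\beta_c^2+2\epsilon]^3:\sum_le_l\ge\delta\Big\}.$$
The first-order condition for $e^*$ on the convex set $K_0$ is
$$\sum_l\frac{q_l^2e_l^*e_l}{2v_l}\ge\sigma_q(\delta)^2\qquad(e\in K_0).$$
So the minimum over $K_\epsilon$ of the mean in (B.3) tends to $\sigma_q(\delta)$ as $\epsilon\downarrow0$. The minimax power therefore has limit inferior at least $\Phi(\sigma_q(\delta)-z_\alpha)$.

*Parts 2 and 3 of Theorem 3.1.* By (B.2), the contraction test has size $\alpha+o(1)$ and worst-case power $\pi(\delta)+o(1)$, with or without a rank restriction.

By Cauchy–Schwarz, $\sigma_{\mathbf 1}(\delta)\ge\delta/(2\sum_lv_l)^{1/2}$. Equality holds exactly when $e_l=\delta v_l/\sum_jv_j$ is feasible in (3.1), that is, when $\delta\le\delta_*$. Since $\pi(\delta)<1$ for all $\delta$, this proves part 2.

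If $\delta<\delta_*$, this same $e$ lies in $[0,\beta_c^2)^3$. Apply Proposition C.2 with $k=\lfloor R/3\rfloor$, and enlarge $C$ to cover small $R$. This gives the bound in part 3. The statement for unrestricted rank follows because $\Pi_N(\delta;R)$ is nonincreasing in $R$.

*Matching with $\beta_0<\beta_c$.* Here we exchange the roles of the two tensors. Fix unit vectors $y^{(l)}$ and a small $\rho>0$. Take the target signal $S=(\sqrt\delta/\rho)\bigotimes_ly^{(l)}$, which satisfies $\|S\|^2\le R_N$ for large $N$.

Draw the reference directions $a$ from (C.1), with $y$ as the known directions, $m=1$, $\beta_1=\beta_0$ and $l(1)=1$. The choice $\rho_1=0$ gives $\mathcal E(S,a)=0$, and the choice $\rho_1=\rho$ gives $\mathcal E(S,a)=\delta$. In both cases $T$ has the same law and is independent of $T^{(0)}$.

Apply the alignment case of Proposition C.1 to $T^{(0)}$. Under either choice, its law is within total variation $(\Lambda-1)^{1/2}+o(1)$ of pure noise. Since $\Lambda\to1$ as $\rho\downarrow0$, we conclude that $\Pi_N^{\rm m}(\delta)\to\alpha$. ∎

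## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* 116 (2019).

[2] J. Barbier, N. Macris and L. Miolane. The layered structure of tensor estimation and its mutual information. *55th Allerton Conference* (2017).

[3] H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5 (2022). arXiv:2104.05360.

[4] W.-K. Chen, M. Handschy and G. Lerman. Phase transition in random tensors with multiple spikes. arXiv:1809.06790.

[5] A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. arXiv:1802.07309.

[6] J. Fan, Y. Liao and J. Yao. Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83 (2015).

[7] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51 (2005).

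[8] P. R. Hansen, W. Ploberger and C. Tong. Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

[9] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[10] A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30 (2020).

[11] J. H. Jung, H. W. Chung and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331.

[12] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

[13] R. Liu, Z. Wang and J. Yao. Alignment and matching tests for high-dimensional tensor signals by tensor contraction. arXiv:2411.01732.

[14] E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

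[15] A. Onatski, M. J. Moreira and M. Hallin. Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42 (2014).

[16] A. Perry, A. S. Wein and A. S. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. Henri Poincaré Probab. Stat.* 56 (2020).
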